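# A Short Proof of the Borwein–Wolkowicz Regularization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Wolkowicz gave an algorithm for a feasible convex program

$$\inf\{p(x): g(x)\in -S,\ x\in\Omega\},$$

where $S$ is a convex cone in a finite dimensional space $Y$, $\Omega$ is convex, and $g$ is $S$-convex on $\Omega$. It is meant to find the minimal cone $S^f$, the cone of directions of constancy $D_g^=(S^f)$, and an equivalent program satisfying Slater's condition, in $\dim Y-\dim S^f+1$ steps. We obtain all these conclusions for a coordinate-free form of the algorithm from one invariant and one supporting hyperplane. No closedness, continuity or faithful convexity is assumed. The original matrix form, for finite $g$ on $R^n$, follows after two corrections: the test must also accept functionals vanishing on the current cone, and faithful convexity must hold for the restricted functionals that the algorithm meets. Examples show that the printed theorem is false if either correction is omitted.

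## 1. Introduction

Our subject is the program

$$\text{minimize } p(x)\quad\text{subject to}\quad g(x)\in -S,\quad x\in\Omega. \tag{P}$$

Here $p$ is convex, $\Omega$ is a convex subset of a real vector space $X$, $S$ is a convex cone in a finite dimensional space $Y$, and $g$ is $S$-convex on $\Omega$. We assume throughout that (P) is feasible.

Borwein and Wolkowicz [2] characterized optimality for (P), without a constraint qualification, by means of two cones $S^f$ and $D_g^=(S^f)$. The main theorem of their sequel [3, Theorem 7.2] concerns weakly faithfully $S$-convex $g$. It asserts that their Algorithm B finds both cones in at most $\dim Y-\dim S^f+1$ steps and ends with an equivalent program satisfying Slater's condition. The proof uses a theorem of the alternative, a relative interior result imported from [2], and a five-part lemma comparing the minimal cones of successive programs.

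For affine constraints and closed cones, simpler treatments were given by Waki and Muramatsu [11] and Pataki [7]. The simplest that we know is due to Liu and Pataki [6, Section 2]. It combines a theorem of the alternative for relative interiors with the theorem that a face meeting the relative interior of a convex subset contains that subset. Lin, Liu and Lourenço [5] and Scott [10] treat facial reduction for a pair of convex sets. We know of no later proof of the whole statement in [3], with nonlinear $g$ and the directions of constancy.

Our purpose is to give a short one. We follow only a decreasing chain of subspaces of $Y$, and observe that

> *if a sum $g(x)+s+s'$, with $x\in\Omega$ and $s,s'\in S$, lies in one of these subspaces, then so does each of its terms.*

Three substitutions in this statement give everything needed while the algorithm runs. When it stops, one equation gives both the minimal cone and a Slater point. We use neither of the two theorems on which [6] rests, only the existence of a supporting hyperplane at a boundary point. In the affine case the proof in [6] is already a few lines long, and our gain there is in prerequisites rather than length. In the nonlinear case our argument replaces the whole apparatus of [3], none of whose lemmas is assumed.

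The theorem cannot be proved exactly as printed, because it is false in two respects.

1. The printed test can stop too early when the current cone has empty interior. The algorithm must also accept a functional vanishing on that cone. This appears to be what was intended, since [3, Example 8.2] takes such a step.
2. Weak faithful convexity need not survive restriction to a subspace, and $D_g^=(S^f)$ may then fail to be the range of any matrix. For the matrix form we assume that the functionals actually met are faithfully convex, as the subroutine called in [3] requires. When $g$ is $S$-convex on all of $X$, this follows from the printed hypothesis for polyhedral, second-order and semidefinite cones, and it holds for every cone if $g$ is analytic.

The coordinate-free theorem needs no faithfulness, so it covers every program considered in [3].

The algorithm is that of [3], where a version without faithfulness is also outlined. Separating the origin from $g(\Omega)+S$ is classical and is used there too. For reduction viewed in the image space see [4, Section 4.4]. Our invariant is a variant of the defining property of an order ideal. Order ideals, and descent through subspaces, are used for facial reduction in [10].

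Section 2 fixes notation. Section 3 contains the main proof, and Section 4 translates it into matrices. The two counterexamples are in Section 5.

## 2. Preliminaries

The cone $S$ contains $0$ but need not be closed or pointed. That $g$ is *$S$-convex on $\Omega$* means

$$\lambda g(x)+(1-\lambda)g(y)-g(\lambda x+(1-\lambda)y)\in S\qquad (x,y\in\Omega,\ 0\le\lambda\le 1). \tag{2.1}$$

If $g$ takes the value $+\infty$, as [3] allows, we replace $\Omega$ by the convex set $\Omega\cap\operatorname{dom}g$. The feasible set is $F=\Omega\cap g^{-1}(-S)$, and we fix $a\in F$. We write $K^+$ and $K^\perp$ for the sets of linear functionals that are nonnegative and zero on $K$, and $\phi^\perp$ for the kernel of $\phi$. Range, null space and Moore–Penrose inverse are denoted by $\mathcal R$, $\mathcal N$ and $\dagger$.

A convex subcone $E$ of $S$ is a *face* if $s,s'\in S$ and $s+s'\in E$ imply $s\in E$. The *minimal cone* $S^f$ is the intersection of all faces containing $-g(F)$. It is itself a face.

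For a face $E$, the *cone of directions of constancy* $D_g^=(E,b)$ consists of those $d$ for which

$$g(b+\alpha d)-g(b)\in(S-E)\cap(E-S)\quad\text{for all small }\alpha>0.$$

The intersection on the right is $E-E$. Indeed, $s-e=e'-s'$ gives $s+s'\in E$ and hence $s\in E$, and the reverse inclusion is clear. Thus, for $b\in F$,

$$D_g^=(S^f,b)=\{d: g(b+\alpha d)\in S^f-S^f\text{ for all small }\alpha>0\}. \tag{2.2}$$

For a scalar function $f$, we let $D_f^=(b)$ be the set of $d$ with $f(b+\alpha d)=f(b)$ for all small $\alpha>0$.

We use the supporting hyperplane theorem in the following form (see [9, Section 11]): *if $G$ is a convex subset of a finite dimensional space $W$, and $0\in G$ is not interior to $G$ in $W$, then some nonzero linear functional on $W$ is nonnegative on $G$.*

## 3. Facial Reduction to Find the Two Cones

The algorithm produces subspaces $W_i$ of $Y$. With each we associate

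$$K_i=S\cap W_i,\qquad C_i=\Omega\cap g^{-1}(W_i),$$

$$D_i(b)=\{d: g(b+\alpha d)\in W_i\text{ for all small }\alpha>0\}\qquad(b\in F).$$

**Algorithm I**

*Initialization.* Set $W_0=Y$.

*$i$-th step.* Look for $\phi_i\in Y^*$, not identically zero on $W_i$, such that either

$$\phi_i\ge0\ \text{ on }K_i\text{ and on }g(C_i), \tag{3.1}$$

or

$$\phi_i=0\ \text{ on }K_i. \tag{3.2}$$

If there is none, stop. Otherwise set $W_{i+1}=W_i\cap\phi_i^\perp$.

**Lemma 3.1.** *If $x\in\Omega$, $s,s'\in S$ and $g(x)+s+s'\in W_i$, then $g(x),s,s'\in W_i$.*

*Proof.* This is trivial for $i=0$. Assume it for $i$, and let the sum lie in $W_{i+1}$. Then $x\in C_i$, $s,s'\in K_i$, and

$$\phi_ig(x)+\phi_is+\phi_is'=0.$$

Under (3.1) all three terms are nonnegative, and under (3.2) the last two are zero. In both cases all three vanish. ∎

**Corollary 3.1.** *At every step:*

(a) *$F\subset C_i$;*

(b) *$K_i$ is a face of $S$ containing $S^f$;*

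(c) *$C_i$ is convex and $g$ is $K_i$-convex on $C_i$.*

*Proof.* (a) For $x\in F$, apply the lemma to $g(x)+(-g(x))+0=0$.

(b) If $s,s'\in S$ and $s+s'\in W_i$, apply it to $g(a)+s+(s'-g(a))$ to get $s\in K_i$. So $K_i$ is a face, and it contains $-g(F)$ by (a).

(c) Let $x,y\in C_i$ and $z=\lambda x+(1-\lambda)y$, and let $s$ be the vector in (2.1). Apply the lemma to $g(z)+s+0=\lambda g(x)+(1-\lambda)g(y)$. ∎

By (a), $\phi_ig$ vanishes on $F$. So the directions are updated by

$$D_{i+1}(b)=D_i(b)\cap D^=_{\phi_ig}(b), \tag{3.3}$$

starting from $D_0(b)=X$ when $g$ is finite.

**Theorem 3.1.** *Let $Y$ be finite dimensional, $g$ be $S$-convex on the convex set $\Omega$, and $F\neq\emptyset$. However the $\phi_i$ are chosen, Algorithm I stops at step $\ell=\dim Y-\dim S^f$, that is, after $\ell+1$ steps. Moreover:*

(a) *$K_\ell=S^f$ and $W_\ell=S^f-S^f$;*

(b) *$D_\ell(b)=D_g^=(S^f,b)$ for every $b\in F$;*

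(c) *the convex program*

$$\text{minimize } p(x)\quad\text{subject to}\quad g(x)\in-S^f,\quad x\in C_\ell,$$

*whose constraint maps $C_\ell$ into $W_\ell$, has feasible set $F$ and satisfies Slater's condition: $-g(\hat x)$ is interior to $S^f$ in $W_\ell$ for some $\hat x\in C_\ell$.*

*Proof.* Each reduction lowers $\dim W_i$ by one, so the algorithm stops, at step $\ell$ say. The set $G=g(C_\ell)+K_\ell\subset W_\ell$ is convex by Corollary 3.1(c). It contains $g(C_\ell)$, and it contains $K_\ell$ because $-g(a)\in K_\ell$. A nonzero functional on $W_\ell$ that is nonnegative on $G$ would therefore extend to a solution of (3.1). As there is none, $0$ is interior to $G$ in $W_\ell$.

Hence, for each $k\in K_\ell$, we have $-\varepsilon k\in G$ for some $\varepsilon>0$. That is,

$$-g(x)=\varepsilon k+k'\qquad\text{for some }x\in C_\ell,\ k'\in K_\ell. \tag{3.4}$$

This $x$ is feasible, so $\varepsilon k+k'$ lies in the face $S^f$, and so $k\in S^f$. With Corollary 3.1(b) this gives $K_\ell=S^f$.

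Since (3.2) has no solution either, $K_\ell$ spans $W_\ell$. This proves (a) and gives the value of $\ell$. Part (b) follows from (2.2).

The program in (c) is convex and has feasible set $F$, by Corollary 3.1. Finally, a convex cone spanning $W_\ell$ has an interior point $k$, for instance the sum of a basis chosen from the cone. For this $k$ the right side of (3.4) is interior, so $x$ is a Slater point. ∎

*Remark* 3.1. The equality $K_\ell=S^f$ used only the failure of (3.1). An algorithm restricted to (3.1) therefore still finds $S^f$ within the stated number of steps. Steps of type (3.2) are needed only to bring $W_i$ down to the span of $S^f$.

## 4. The Faithfully Convex Case and Regularization

A convex function $f:R^n\to R$ is *faithfully convex* [8] if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. In [3], $g$ is called *weakly faithfully $S$-convex* if $\phi g$ is faithfully convex for every $\phi\in Y^*$ for which it is convex. The next fact is well known [1, 8].

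**Lemma 4.1.** *If $f$ is faithfully convex, then $D_f^=(w)$ is a subspace $D_f^=$ independent of $w$, and $f$ is constant on each translate of this subspace.*

*Proof.* If $z\in D_f^=(w)$, then $f$ is constant on $w+Rz$. For any $v$ and $\alpha$,

$$f(v+\alpha z)\le\tfrac12f(2v-w)+\tfrac12f(w+2\alpha z)=\tfrac12f(2v-w)+\tfrac12f(w).$$

A convex function bounded above on a line is constant on it. So $D_f^=(w)$ is the set of $z$ such that $f(v+\alpha z)=f(v)$ for all $v$ and $\alpha$. This is a subspace that does not depend on $w$. ∎

As in Algorithm B of [3], now let $X=R^n$ and $Y=R^m$, and let $g$ be finite. We state that algorithm in terms of

$$g^i(z)=Q_i\,g(a+P_iz)\in R^{m-i},$$

following [3, (7.13) and Lemma 7.2]. We allow the space $R^0=\{0\}$.

**Algorithm B (amended)**

*Initialization.* Set $P_0=I$, $Q_0=I$, $S_0=S$ and $\Omega_0=\Omega-a$.

*$i$-th step.* Look for a nonzero $\psi_i\in S_i^+$ such that either

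$$\psi_ig^i(0)=0\quad\text{and}\quad 0\text{ minimizes }\psi_ig^i\text{ on }\Omega_i, \tag{4.1}$$

or

$$\psi_i\in S_i^\perp. \tag{4.2}$$

If there is none, stop. Otherwise put $f_i=\psi_ig^i$. Choose a matrix $A_{i+1}$ with range $D^=_{f_i}$, and a matrix $B_{i+1}$ of full row rank with null space $\operatorname{span}\{\psi_i\}$. Set

$$P_{i+1}=P_iA_{i+1},\qquad Q_{i+1}=B_{i+1}Q_i,$$

$$S_{i+1}=B_{i+1}(S_i\cap\psi_i^\perp),\qquad \Omega_{i+1}=A_{i+1}^\dagger\big(\Omega_i\cap\mathcal R(A_{i+1})\big).$$

The only amendment is (4.2). In [3, (7.8)] the minimality in (4.1) is written as $\Omega_i^+\cap\partial(\psi_ig^i)(0)\ne\emptyset$. For a finite convex function and a convex set containing $0$, these conditions are equivalent [9, Theorem 27.4]. If convexity is available only on $\Omega_i$, subgradients are taken relative to $\Omega_i$ and the equivalence is immediate.

In [3] the matrix $A_{i+1}$ is supplied by a subroutine (see [12]) whose input is a faithfully convex functional. Our hypothesis is that the input is of this kind:

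$$\text{each } f_i \text{ selected in the run is faithfully convex.} \tag{H}$$

**Theorem 4.1** (Theorem 7.2 of [3], corrected). *Let $g:R^n\to R^m$ be $S$-convex on $\Omega$, and let $a\in F$. A run of the amended Algorithm B satisfying* (H) *stops at step $\ell=m-\dim S^f$, that is, after $\ell+1$ steps, with*

$$S^f=B_1^\dagger\cdots B_\ell^\dagger S_\ell,\qquad D_g^=(S^f,b)=\mathcal R(P_\ell)\quad\text{for all }b\in F.$$

*The convex program*

$$\text{minimize } p(a+P_\ell z)\quad\text{subject to}\quad g^\ell(z)\in-S_\ell,\quad z\in\Omega_\ell \tag{R}$$

*satisfies Slater's condition and has $0$ as a feasible point. The map $z\mapsto a+P_\ell z$ carries its feasible set onto $F$.*

*Proof.* We show by induction that the run is a run of Algorithm I, with $\phi_i=\psi_iQ_i$, and that:

(i) $Q_i$ maps $W_i$ isomorphically onto $R^{m-i}$, with inverse $B_1^\dagger\cdots B_i^\dagger$, and $Q_iK_i=S_i$;

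(ii) $D_i(b)=\mathcal R(P_i)$ for all $b\in F$, and $g(a+\mathcal R(P_i))\subset W_i$;

(iii) $a+P_i\Omega_i=C_i$.

These hold for $i=0$. Assume them for $i$. By (i), the correspondence $\phi=\psi Q_i$ matches the nonzero functionals on $R^{m-i}$ with those on $W_i$, and (4.2) becomes (3.2). For $\psi\in S_i^+$ we have $\psi g^i(0)=\phi g(a)\le0$, so by (iii) condition (4.1) becomes (3.1). Thus the two tests agree. Suppose that $\psi_i$ is found.

The map $B_{i+1}$ takes $\psi_i^\perp=Q_iW_{i+1}$ isomorphically onto $R^{m-i-1}$, with inverse $B_{i+1}^\dagger$. This gives (i) for $i+1$.

Write $b\in F\subset C_i$ as $a+P_iw$. By (3.3) and Lemma 4.1,

$$D_{i+1}(b)=P_iD^=_{f_i}(w)=\mathcal R(P_{i+1}).$$

Also $f_i(0)=\phi_ig(a)=0$, so $f_i$ vanishes on $\mathcal R(A_{i+1})$. This gives (ii).

For $z\in\Omega_i$, we have $z\in\mathcal R(A_{i+1})$ if and only if $a+P_iz\in C_{i+1}$. The forward implication holds because $f_i(z)=0$. Conversely, $C_{i+1}$ is convex and contains $a$, so $f_i$ vanishes on $[0,z]$. Since $P_{i+1}\Omega_{i+1}=P_i(\Omega_i\cap\mathcal R(A_{i+1}))$, this gives (iii).

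At the last step, (i)–(iii) say that (R) is the program of Theorem 3.1(c) written in coordinates, with $z=0$ corresponding to $a$. All the assertions follow from that theorem. ∎

*Remark* 4.1. Program (R) is the regularized program of [3, Theorem 6.3]. That program is

$$\text{minimize } p(a+Bz)\quad\text{subject to}\quad Qg(a+Bz)\in-QS^f,\quad Bz\in\Omega-a,$$

where $\mathcal R(B)=D_g^=(S^f)$ and $Q$ has full row rank and row space $S^f-S^f$. Take $B=P_\ell$ and $Q=Q_\ell\Pi$, with $\Pi$ the orthogonal projection onto $W_\ell$. By (i) and (ii) these are admissible, $Qg(a+Bz)=g^\ell(z)$, and $QS^f=S_\ell$. By (ii) and (iii),

$$\{z:Bz\in\Omega-a\}=\Omega_\ell+\mathcal N(P_\ell).$$

The last summand affects neither objective nor constraint, and it is zero when the $A_i$ have independent columns.

We next check (H) in the usual applications.

**Proposition 4.1.** *Let $g$ be $S$-convex on $R^n$. Then* (H) *holds for every run in each of the following cases:*

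(a) *$g$ is analytic, or more generally each $\phi g$ is faithfully convex on every affine set on which it is convex;*

(b) *$g$ is weakly faithfully $S$-convex, and $E^+=S^++E^\perp$ for every face $E$ of $S$.*

*Proof.* Suppose that $f_0,\dots,f_{i-1}$ are faithfully convex, so that (i)–(iii) hold at step $i$. By (ii), $g$ is $K_i$-convex on $M=a+\mathcal R(P_i)$. Hence $\phi_ig$ is convex on $M$, which settles (a).

In case (b), write $\phi_i=\sigma+\theta$ with $\sigma\in S^+$ and $\theta\in K_i^\perp$. Then $\sigma g$ is convex on $R^n$, hence faithfully convex, while $\theta g$ is affine on $M$. Their sum is faithfully convex on $M$, and therefore $f_i$ is faithfully convex. ∎

The condition on $S$ in (b) goes back to [2, 3]. Closed cones satisfying it are now called *nice*. They include the polyhedral, second-order and semidefinite cones [7].

## 5. Examples

**Example 5.1** (the printed test stops too early). We use the data of [3, Example 8.2]:

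$$\Omega=R^2,\qquad S=R^2_+,\qquad g(x)=(x_1+x_2,\,-x_1-x_2),\qquad a=0.$$

At step 0 the only solutions of (4.1) are the positive multiples of $(1,1)$. They give $P_1=I$, $S_1=\{0\}\subset R$ and, up to a nonzero factor, $g^1(z)=z_1+z_2$. No nonzero multiple of $g^1$ has a minimum on $R^2$. So without (4.2) the algorithm stops and returns $\mathcal R(P_1)=R^2$, whereas

$$D_g^=(S^f,a)=\{d:d_1+d_2=0\}.$$

Slater's condition also fails, since $S_1$ has empty interior in $R$.

The computation in [3] continues with $\psi_1=1$, which satisfies (4.2) but not the printed test. Functionals of the two types are conflated in the same way in the proof of [3, Theorem 7.1].

**Example 5.2** (weak faithful convexity is not enough). Let $\Omega=R^2$ and $a=0$, write $x_+=\max(x,0)$, and put

$$S=\{u\in R^3: u_2\ge0,\ u_3\ge0,\ u_1\ge-2\sqrt{u_2u_3}\},$$

$$g(x,y)=(2xy+x_+^3,\ \ x^2-1,\ \ y^2+y^4).$$

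The set $S$ is a closed pointed convex cone containing $R^3_+$. For the map $(2xy,x^2,y^2)$, the vector in (2.1) has the form $\lambda(1-\lambda)(2\xi\eta,\xi^2,\eta^2)$, which lies in $S$. The remaining part $(x_+^3,-1,y^4)$ has convex components. So $g$ is $S$-convex.

To see that $g$ is weakly faithfully $S$-convex, let $\phi=(\alpha,\beta,\gamma)$ with $\phi g$ convex. If $\alpha=0$, then $\phi g$ is a polynomial and so is faithfully convex. If $\alpha\ne0$, then positive semidefiniteness of the Hessian

$$\begin{pmatrix}6\alpha x_++2\beta&2\alpha\\ 2\alpha&\gamma(2+12y^2)\end{pmatrix}$$

forces $\gamma>0$. Were $\phi g$ affine on a segment with direction $(\xi,\eta)\neq0$, the Hessian would annihilate that direction there, giving

$$2\alpha\xi+\gamma(2+12y^2)\eta=0$$

along the segment. If $\eta\ne0$ this is impossible, since $y$ ranges over an interval. If $\eta=0$ it gives $\xi=0$. Thus $\phi g$ is strictly convex, and hence faithfully convex.

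Algorithm I may take $\phi_0=(0,0,1)$, which gives $C_1=R\times\{0\}$ and $K_1=R_+^2\times\{0\}$. It may then take $\phi_1=(1,0,0)$, which gives $K_2=R_+(0,1,0)$. Since $-g(a)=(0,1,0)$, it stops there. By Theorem 3.1,

$$S^f=R_+(0,1,0),\qquad D_g^=(S^f,a)=(-\infty,0]\times\{0\}.$$

A half-line is not the range of a matrix. So the conclusion of [3, Theorem 7.2] fails here, whichever test is used. The cause is that $\phi_1g$ is convex on $C_1$ but not on $\Omega$, so the printed hypothesis says nothing about it. Its restriction $x_+^3$ is not faithfully convex.

## 6. Conclusion

For a feasible program (P) with finite dimensional range, facial reduction rests on Lemma 3.1 and equation (3.4). They yield the minimal cone, the directions of constancy, a Slater point and the exact number of steps. Faithful convexity serves only to make the directions a subspace and the reduced domains affine slices of $\Omega$, so that matrices can represent them. We have not addressed how to find a feasible point, or how to solve the test at each step numerically.
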